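\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\lvl}[1]{\textsf{\footnotesize[#1]}}

\title{Why Free Levels Absorb the Row Dispersion:\\
       A Short Proof of the Boundary Theorem for Paid Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free accident-year levels prevent maximum likelihood from estimating the
heterogeneity between accident years. Van Oirbeek proved this in a
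compound Poisson--Gamma hierarchy: on every triangle with a positive
cell, the profile likelihood of the row dispersion is largest at
homogeneity and nowhere else. Most of that proof serves to show that each
level has a maximiser. We give a proof that needs none. Against the
scale-invariant measure $d\lambda/\lambda$, the Poisson probability of
$n \ge 1$ claims has integral $1/n$, whatever positive factor multiplies
the intensity. The likelihood of a row with a positive cell therefore has
a finite integral, and one inequality keeps all its Gamma mixtures of a
given shape a fixed distance below its supremum. Amounts and counts, with
or without a cell shock, are treated at once. The same inequality shows
that the profile likelihood is strictly increasing.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reserving model can explain a large accident year by a large level or
by a large random frailty. When every year has its own free level, the
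two explanations compete for the same row of the triangle. We ask why the
likelihood always settles the competition in favour of the level.

That it does is Theorem~1 of \citet{VO2026a}. The phenomenon belongs to
the incidental-parameter problems of \citet{NeymanScott1948}. For counts
without a cell shock it can be read from a factorisation into a negative
binomial total and a multinomial split \citep[Remark~3]{VO2026b}, a
device familiar from count panels \citep{HHG1984}. That factorisation
fails in general for amounts and for counts with a cell shock. What
remains evident is that a mixture of likelihoods cannot exceed their
supremum, which is why a point mass is an optimal mixing law for a single
observation \citep[see][]{Lindsay1983}. The difficulty is to keep the
inequality \emph{strict} after taking a supremum over the level. The only
proof we know for the full hierarchy does so by showing that this
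supremum is attained \citep[Lemma~4.3]{VO2026a}.

Our argument compares areas instead. Plotted against the logarithm of the
intensity, the likelihood of a row with a positive cell has finite area.
On any sufficiently long interval, its average is thus at most half its
peak. The density of the log-frailty has a positive lower bound on such
an interval, and changing the level only translates the interval. The
mixture therefore falls short of the peak by a margin that no choice of
level can remove.

All results concern free-level maximum likelihood and carry the label
\lvl{F} that \citet{VO2026a} gives to this question.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*), leftmargin=*, itemsep=4pt]
\item \emph{The boundary without attainment.} We prove the theorem for
every triangle and every value of the other parameters
(Theorem~\ref{thm:boundary}). Its strict inequality follows from two
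displays, \eqref{eq:gap} and \eqref{eq:area}. No result of
\citet{VO2026a} is assumed.
\item \emph{Strict monotonicity.} A second use of \eqref{eq:gap} shows
that the profile likelihood increases strictly in the frailty shape
$\kappa_r$ (Corollary~\ref{cor:monotone}). Monotonicity is stated for
counts without a cell shock by \citet[Remark~3]{VO2026b} and observed on
simulated amounts by \citet[Section~7.1]{VO2026a}.
\end{enumerate}

Section~\ref{sec:model} gives the model and its likelihood,
Section~\ref{sec:boundary} the proof and a comparison with the original,
and Section~\ref{sec:adds} the monotonicity.

\section{The Likelihood of a Paid Triangle}\label{sec:model}

\subsection{The hierarchy}

The model is the Compound Negative Binomial--Gamma (CNBG) hierarchy of
\citet[Definition~2.1]{VO2026a}. Gamma laws are written with shape and
rate.

\begin{definition}[CNBG hierarchy]\label{def:cnbg}
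Accident year $i$ has a level $\mu_i > 0$, and development year $j$ has a
weight $w_j > 0$, with $\sum_j w_j = 1$. Take independent frailties
$U_i \sim \Ga(\kappa_r,\kappa_r)$ and cell shocks
$\varepsilon_{ij} \sim \Ga(\kappa_c,\kappa_c)$, and call
$\lambda_i = \mu_i U_i$ the intensity of row $i$. Given these variables,
the counts are independent with
\[
N_{ij} \sim \mathrm{Poisson}(\lambda_i w_j \varepsilon_{ij}).
\]
The amount $X_{ij}$ is the sum of $N_{ij}$ claim sizes, each
$\Ga(\alpha,\gamma)$ and independent of everything else. The values
$\kappa_r = \infty$ and $\kappa_c = \infty$ stand for $U_i \equiv 1$ and
$\varepsilon_{ij} \equiv 1$, respectively.
\end{definition}

Write $\theta = (w,\alpha,\gamma,\kappa_c)$. The data $x_{ij} \ge 0$ are
either the observed amounts or the observed counts. A row is
\emph{informative} if some observed $x_{ij}$ in it is positive.

\subsection{The row likelihood}

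Fix $\theta$ and a row $i$, and let $j$ range over its observed cells.
Let $q_j(n)$ be the likelihood of $x = x_{ij}$ given $N_{ij} = n$; for
amounts this is a density with respect to Lebesgue measure plus a unit
atom at zero. For a count or a zero amount,
$q_j(n) = \mathbf{1}\{n = x\}$. For a positive amount,
\begin{equation}\label{eq:q}
q_j(0) = 0, \qquad
q_j(n) = \frac{e^{-\gamma x}}{x}\,
         \frac{(\gamma x)^{n\alpha}}{\Gamma(n\alpha)} \quad (n \ge 1).
\end{equation}
With $p_n(r) = e^{-r}r^n/n!$, the likelihood of the row given
$\lambda_i = \lambda$ is in every case
\begin{equation}\label{eq:f}
f(\lambda) = \prod_j \phi_j(\lambda), \qquad
\phi_j(\lambda) = \sum_{n \ge 0} q_j(n)\,
                  \E\bigl[p_n(\lambda w_j \varepsilon_{ij})\bigr].
\end{equation}
The marginal likelihood of the row, its profile over the level and the
peak of $f$ are
\[
L_i(\mu,\kappa_r) = \E[f(\mu U_i)], \qquad
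P_i(\kappa_r) = \sup_{\mu > 0} L_i(\mu,\kappa_r), \qquad
f_i^\ast = \sup_{\lambda > 0} f(\lambda) = P_i(\infty).
\]
The rows are independent and each has its own level, so the profile
likelihood of the triangle is $P(\kappa_r) = \prod_i P_i(\kappa_r)$.

\section{Why the Free-Level Fit Prefers Homogeneity}\label{sec:boundary}

\subsection{The boundary}

The lemma turns a finite area into a gap that is uniform in the level.

\begin{lemma}[Uniform gap]\label{lem:gap}
Let $h \ge 0$ be measurable on $(0,\infty)$, with
$h^\ast = \sup h \in (0,\infty)$ and
$\int_0^\infty h(\lambda)\,d\lambda/\lambda \le 1$. Let the random
variable $V > 0$ have a density $v$ that is continuous and positive on
$(0,1)$. Then $\sup_{\mu > 0}\E[h(\mu V)] < h^\ast$.
\end{lemma}

\begin{proof}
The interval $K = [\tfrac12 e^{-2/h^\ast}, \tfrac12]$ has
$\int_K h^\ast\,du/u = 2$, and $m = \min_{u \in K} u\,v(u)$ is positive.
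Since $h \le h^\ast$ and $du/u$ is invariant under scaling, every
$\mu > 0$ satisfies
\begin{equation}\label{eq:gap}
\E\bigl[h^\ast - h(\mu V)\bigr]
\;\ge\; m\int_K \bigl(h^\ast - h(\mu u)\bigr)\,\frac{du}{u}
\;\ge\; m\,(2-1) \;=\; m,
\end{equation}
and $m$ does not depend on $\mu$.
\end{proof}

\begin{theorem}[{The free-level boundary \lvl{F}; \citealp[Theorem~1]{VO2026a}}]
\label{thm:boundary}
Under Definition~\ref{def:cnbg}, take any triangle of amounts or of
counts and any $\theta$, with $\kappa_c \in (0,\infty]$.
\begin{enumerate}[label=(\roman*), nosep]
\item If row $i$ is informative, then $P_i(\kappa_r) < f_i^\ast$ for all
      $\kappa_r < \infty$, and $P_i(\kappa_r) \to f_i^\ast$ as
      $\kappa_r \to \infty$. If the row is all zero, then
      $P_i(\kappa_r) = f_i^\ast$ for all $\kappa_r$.
\item If some row is informative, then $\kappa_r = \infty$ is the unique
      maximiser of $P$ on $(0,\infty]$, and no finite $\kappa_r$ is a
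      maximum-likelihood estimate.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each sum $\sum_n q_j(n)$ is positive and finite. For \eqref{eq:q}
this follows from the root test, as $\Gamma(n\alpha)^{1/n} \to \infty$ by
Stirling's formula. Dividing $q_j$ by its sum multiplies $f$ and $L_i$ by
the same constant, so we may assume $\sum_n q_j(n) = 1$. Each $\phi_j$ is
then an average of Poisson probabilities. Hence $0 < f \le \phi_j \le 1$
on $(0,\infty)$, and $f$ is continuous on $[0,\infty)$ by bounded
convergence.

\emph{Strict inequality.} Choose $j$ with $x_{ij} > 0$, so that
$q_j(0) = 0$. For $n \ge 1$ and every $c > 0$ we have
$\int_0^\infty p_n(c\lambda)\,d\lambda/\lambda = \Gamma(n)/n! = 1/n$.
Tonelli's theorem, with $c = w_j\varepsilon_{ij}$, gives
\begin{equation}\label{eq:area}
\int_0^\infty f(\lambda)\,\frac{d\lambda}{\lambda}
\;\le\; \int_0^\infty \phi_j(\lambda)\,\frac{d\lambda}{\lambda}
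\;=\; \sum_{n \ge 1}\frac{q_j(n)}{n} \;\le\; 1 .
\end{equation}
Lemma~\ref{lem:gap} with $h = f$ and $V = U_i$ yields
$P_i(\kappa_r) < f_i^\ast$ for finite $\kappa_r$.

\emph{Limit.} The frailty has mean $1$ and variance $1/\kappa_r$, so it
tends to $1$ in probability as $\kappa_r \to \infty$. As $f$ is bounded
and continuous,
$f_i^\ast \ge P_i(\kappa_r) \ge \E[f(\mu U_i)] \to f(\mu)$ for each
$\mu > 0$. Since $f(\mu)$ can be taken arbitrarily close to $f_i^\ast$,
we get $P_i(\kappa_r) \to f_i^\ast$.

\emph{All-zero row.} Here $f(0) = 1$, and bounded convergence gives
$1 \ge f_i^\ast \ge P_i(\kappa_r) \ge \E[f(\mu U_i)] \to 1$ as
$\mu \downarrow 0$.

(ii) All the $P_i$ are positive and finite. Multiplying (i) over the rows
gives $P(\kappa_r) < P(\infty)$ for finite $\kappa_r$, and
$P(\kappa_r) \to P(\infty)$. Any fit with finite $\kappa_r$ is thus
improved, at the same $\theta$, by taking $\kappa_r$ large enough and
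refitting the levels.
\end{proof}

\begin{remark}[The form of $f$ for counts]\label{rem:counts}
The original statement closes by describing $f$ for counts $n_j = x_{ij}$.
The description is not needed above, and it follows from \eqref{eq:f}.
Put $n = \sum_j n_j$ and $F = \sum_j w_j$ over the observed cells. If
$\kappa_c = \infty$, then
\[
f(\lambda) = p_n(\lambda F)\cdot n!\prod_j \frac{(w_j/F)^{n_j}}{n_j!},
\]
a Poisson term times a multinomial term free of $\lambda$, so the row
total is sufficient for $\lambda$. If $\kappa_c < \infty$, the Gamma
integral gives the negative binomial factors
\[
\phi_j(\lambda) = \frac{\Gamma(\kappa_c+n_j)}{\Gamma(\kappa_c)\,n_j!}\,
(1-t_j)^{\kappa_c}\,t_j^{\,n_j}, \qquad
t_j = \frac{\lambda w_j}{\kappa_c + \lambda w_j}.
\]
Given a total $n \ge 1$, the odds that all claims lie in cell $j$ against
all in cell $l$ are $(t_j/t_l)^n$, which varies with $\lambda$ when
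$w_j \ne w_l$. The allocation therefore also carries $\lambda$, except
when all observed weights coincide. Theorem~\ref{thm:boundary} holds in
either case.
\end{remark}

\subsection{What the proof keeps, and what it removes}

The limit and the all-zero row are handled essentially as by
\citet{VO2026a}. The change lies in the strict inequality, which takes up
most of the original proof. Table~\ref{tab:steps} compares the two
routes. Writing the mixture as $\E[f(\mu U_i)]$ would by itself shorten
the original, since dominated convergence could then replace Scheff\'e's
lemma and the Gamma tail estimates. That version would still need the
limits of $f$ and $L_i$ at both ends, a strict inequality at each level
and a compactness argument. The area bound makes all of them unnecessary.
The cell shock also needs no step of its own: it rescales the intensity,
and $d\lambda/\lambda$ is unchanged by rescaling.

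\begin{table}[!htbp]
\centering
\caption{The steps leading to $P_i(\kappa_r) < f_i^\ast$.}
\label{tab:steps}
\small
\begin{tabular}{@{}ll@{}}
\toprule
\citet[Lemma~4.3]{VO2026a} & This paper \\
\midrule
Limits of $f$ at $0$ and $\infty$: amounts, cell shock, counts
  & one integral, \eqref{eq:area} \\
Existence of a maximiser of $f$ & not needed \\
Strict inequality at each level & one bound for all levels, \eqref{eq:gap} \\
Continuity of $L_i$ in the level (Scheff\'e's lemma) & not needed \\
Limits of $L_i$ at $0$ and $\infty$ (Gamma tails) & not needed \\
Existence of a maximiser of $L_i$ & not needed \\
\bottomrule
\end{tabular}
\end{table}

The ingredients are known. On the logarithmic scale, Lemma~\ref{lem:gap}
is a strict form of the fact that convolution does not raise the maximum
of a density; see \citet{BobkovChistyakov2014} for quantitative bounds on
such maxima. Bounding a density below on a fixed set is Doeblin's
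minorisation device from Markov chain theory
\citep[see][]{MeynTweedie1993}. The first integral in \eqref{eq:area}
normalises the posterior of the intensity under the prior
$d\lambda/\lambda$. In discussing prediction,
\citet[Remark~2.5]{VO2026a} notes that this prior is preserved by the
frailty and that the posterior is proper on informative rows. Our
observation is that this propriety also proves the boundary theorem.

\section{What the Same Inequality Adds}\label{sec:adds}

Lemma~\ref{lem:gap} can also compare two finite values of $\kappa_r$. We
use the classical beta--gamma identity: if $0 < a < b$ and
$V \sim \mathrm{Beta}(a,b-a)$ is independent of $G \sim \Ga(b,\rho)$,
then $VG \sim \Ga(a,\rho)$. It makes a Gamma law a scale mixture of Gamma
laws of any larger shape, a nesting used for Poisson mixtures by
\citet{Wang2010}.

\begin{corollary}[{Strict monotonicity \lvl{F}}]\label{cor:monotone}
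For an informative row, $P_i$ is strictly increasing on $(0,\infty]$.
Hence so is $P$, on every triangle with an informative row.
\end{corollary}

\begin{proof}
Normalise $f$ as in the proof of Theorem~\ref{thm:boundary}. Let
$0 < a < b < \infty$, $G \sim \Ga(b,b)$ and
$h(\mu) = L_i(\mu,b) = \E[f(\mu G)]$. Then $0 < h \le 1$, and Tonelli's
theorem with \eqref{eq:area} gives
$\int_0^\infty h(\mu)\,d\mu/\mu =
\int_0^\infty f(\lambda)\,d\lambda/\lambda \le 1$. For an independent
$V \sim \mathrm{Beta}(a,b-a)$ we have $(b/a)VG \sim \Ga(a,a)$, so
\[
L_i(\mu,a) = \E\bigl[h\bigl((b\mu/a)\,V\bigr)\bigr].
\]
The Beta density is continuous and positive on $(0,1)$, so
Lemma~\ref{lem:gap} gives $P_i(a) < \sup h = P_i(b)$. The case
$b = \infty$ and the constancy of the all-zero factors are in
Theorem~\ref{thm:boundary}.
\end{proof}

For example, a row consisting of a single count equal to one, without a
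cell shock, has $P_i(\kappa_r) = (1+1/\kappa_r)^{-\kappa_r-1}$, which
increases to $f_i^\ast = 1/e$.

Write $P(\kappa_r,\theta)$ to display the other parameters. The next
statement contains Corollary~4.4 of \citet{VO2026a}.

\begin{corollary}[{Profiling over $\theta$ as well \lvl{F}}]\label{cor:joint}
Suppose some row is informative. For a non-empty parameter set $\Theta$,
let $Q(\kappa_r) = \sup_{\theta \in \Theta} P(\kappa_r,\theta)$. Then $Q$
is non-decreasing and tends to $Q(\infty)$, which may be infinite. If the
supremum defining $Q(a)$ is attained, where $a < \infty$, then
$Q(a) < Q(b)$ for every $b \in (a,\infty]$.
\end{corollary}

\begin{proof}
A supremum of increasing functions is non-decreasing. Its limit is
$\sup_\theta \sup_{\kappa_r < \infty} P(\kappa_r,\theta) = Q(\infty)$ by
Theorem~\ref{thm:boundary}. If $Q(a) = P(a,\theta_a)$, then
Corollary~\ref{cor:monotone} gives $Q(a) < P(b,\theta_a) \le Q(b)$.
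\end{proof}

\section{Conclusion}

The free-level boundary is a consequence of scale invariance. One
positive cell gives the row likelihood a finite area on the logarithmic
scale, and a free level can only translate the frailty along that scale.
Averaging over the frailty then costs a margin that the level cannot
recover. The same comparison applies between any two frailty shapes, so
the profile likelihood rises all the way to homogeneity and has no local
maximum at a finite $\kappa_r$.

\end{document}
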